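# On the rate of the thick-restart Lanczos method for a given symmetric matrix

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $A$ be a real symmetric matrix and $x=x^0$ a unit vector. Fix integers $1\le k<s$, and put $p=s-k$. We study the following iteration for the lowest eigenvalues of $A$. Given $x^i$, compute the Ritz vectors of $A$ in the Krylov space
$$\mathcal K_s(x^i)=\operatorname{span}(x^i,Ax^i,\dots,A^{s-1}x^i),$$
and retain the $k$ lowest. They span a space $\mathcal K_k(x^{i+1})$, which the next cycle enlarges to dimension $s$ at the cost of $p$ products with $A$.

For $k=1$ this is the method of Karush [8]. He proved that it converges, and recommended it because the problem solved at each step never grows. For general $k$ it is the implicitly restarted Lanczos method with exact shifts [13], also known in the thick-restart [16] and Krylov–Schur [14] forms. It underlies ARPACK and MATLAB's `eigs`.

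We ask what fixing the dimension costs on the matrix actually at hand. A worst-case estimate cannot settle this. The method chooses a new polynomial in every cycle, and it might learn enough about an ordinary spectrum to approach the speed of the unrestarted process. We shall show that it does not.

Let $\lambda_1<\dots<\lambda_r$ be the distinct eigenvalues represented in $x$, with $r>s$, and let $j\le k$. In §5 we prove that the error in the $j$th Ritz value has a convergence factor $R_j>0$ per cycle, and that for almost every $x$
$$M_{2p}\le R_j\le M_p^2 .\tag{1}$$
Here $M_m$ is the least maximum modulus on $\lambda_{k+1},\dots,\lambda_r$ of a polynomial of degree at most $m$ which equals $1$ at $\lambda_j$. Thus, asymptotically, two cycles do no better than one fixed polynomial of degree $2p$. Both bounds in (1) are sharp.

The main result, Theorem 4 of §6, holds from the first cycle on. To describe its principal case, keep $k$ and $s$ fixed and let the order of $A$ tend to infinity. Suppose that the eigenvalue distributions tend to a density whose support is an interval of length $W$, and that the extreme eigenvalues tend to its ends. Take $x$ at random, and put $g=\lambda_{k+1}-\lambda_j$. Then for any small $\delta>0$, with probability tending to one, the number of products needed to reduce the error to $\varepsilon$ is at least
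$$\frac{W}{(8+\delta)\,p\,g}\,\log\frac{\varepsilon_0}{\varepsilon}\qquad\text{for every }\varepsilon>0 .\tag{2}$$
The number $\varepsilon_0$ is explicit, and involves only the lowest $k+1$ eigenvalues and the corresponding components of $x$. As $\varepsilon\to0$, the same expression with $4-\delta$ in place of $8+\delta$ is an upper bound. So on these matrices, which include discrete Laplacians and Gaussian random matrices, the method runs within a factor of two of its worst-case rate. Without restarts the coefficient of the logarithm is at most of order $\sqrt{W/g}$.

We assume exact arithmetic, fixed $k$ and $s$, and no locking of converged vectors. We do not estimate how large the order must be for (2) to hold.

Convergence for general $k$ was proved by Sorensen [13] and Aishima [1]. For $k=1$ there are sharp worst-case estimates of Chebyshev type [9, 10, 11], and the upper bound in (1) is the expected extension of these. Rates for prescribed restart polynomials are given in [3]. Casulli, Kressner and Shao [4] describe the existing theory for exact shifts as qualitative. I know of no earlier lower bound like (2), even for $k=1$.

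Our method descends from the work of Akaike [2] and Forsythe [6] on optimum gradient methods for linear equations, where the convergence factors increase from step to step. That the polynomials of even and of odd cycles converge is shown for linear equations in [5], and was shown by Zhuk [17] for the case $k=1$ of the present iteration; §4 follows this line. For ordinary steepest descent, the restriction which the interior of the spectrum places on the limiting rate appears in [12]. Restarts are studied through shifted linear systems in [7]. The principal new tool is Theorem 1, an exact monotonicity law valid for every $k$, from any initial vector, and without a spectral gap. It turns information about finitely many cycles into a bound for all later ones.

**2. The iteration.** The iteration depends only on the spectral measure $\sigma$ of $x$, defined by $\int f\,d\sigma=(x,f(A)x)$. In §§2–4 we allow $\sigma$ to be any probability measure whose support $S$ is compact and has more than $s$ points. We write $\lambda_1=\min S$. When $S$ is finite, its points are $\lambda_1<\dots<\lambda_r$ and their masses are $w_1,\dots,w_r$.

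We use the following classical facts [15, Chap. III]. If the support of a measure has more than $s$ points, its $s$th orthogonal polynomial has simple zeros $\theta_1<\dots<\theta_s$. Each of the $s+1$ open intervals into which they cut the line meets the support. The Gauss rule, with nodes $\theta_j$ and positive weights $g_j$, is exact for degrees at most $2s-1$. For the spectral measure of a vector, the $\theta_j$ are the Ritz values in its Krylov space of dimension $s$.

Fix a number $t<\lambda_1$; it affects only normalizations. Let $\sigma_0=\sigma$. Given $\sigma_i$, with nodes $\theta_j$, define
$$\ell_{i+1}(\lambda)=\prod_{j\le k}\frac{\theta_j-\lambda}{\theta_j-t},\qquad 
\psi_i(\lambda)=\prod_{j>k}\frac{\theta_j-\lambda}{\theta_j-t},\qquad \sigma_{i+1}=\psi_i^2\,\sigma_i .$$
The zeros of $\psi_i$ are the *shifts* of the cycle. The zeros $\nu_1^{i+1}<\dots<\nu_k^{i+1}$ of $\ell_{i+1}$ are the retained Ritz values. Let $\ell_0$ be the $k$th orthogonal polynomial of $\sigma$, with $\ell_0(t)=1$ and zeros $\nu_j^0$. Put
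$$\Psi_i=\psi_0\psi_1\cdots\psi_{i-1},\qquad x^i=\Psi_i(A)x .$$
The Ritz vector belonging to $\theta_j$ is obtained by applying the polynomial $\ell_{i+1}\psi_i/(\lambda-\theta_j)$ in $A$ to $x^i$. Hence the $k$ lowest Ritz vectors span $\mathcal K_k(x^{i+1})$, and this is the iteration of §1.

By the facts just recalled, every $\sigma_i$ has more than $s$ points in its support, so the iteration does not terminate. When $S$ is finite, $\nu^i_j>\lambda_j$ and every shift exceeds $\lambda_{k+1}$. We also have
$$\int \ell_{i+1}\psi_i\,q\,d\sigma_i=0\quad(\deg q<s),\qquad 
\int \ell_i\,q\,d\sigma_i=0\quad(\deg q<k).\tag{3}$$
For $i\geq1$ the second relation follows from the first at the preceding index. By the minimax principle, $\nu_j^i$ decreases to a limit $\nu_j^\infty$. All shifts exceed $\nu_k^\infty$.

**LEMMA 1.** *If $S$ is finite, then $\nu_j^\infty=\lambda_j$. If $\lambda_1$ is not an isolated point of $S$, then $\nu_j^\infty=\lambda_1$ for all $j\le k$.*

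*Proof.* (The first case is known [1, 13].) For a measure $\mu$ put
$$H(\mu)=\int_{y_1<\dots<y_k}\ \prod_{l<m}(y_l-y_m)^2\,d\mu(y_1)\cdots d\mu(y_k).$$
By Heine's formula this is the Hankel determinant of the moments of orders $0,\dots,2k-2$. The Gauss rule of $\sigma_i$ reproduces these moments for both $\sigma_i$ and $\psi_i^2\sigma_i$, and $\psi_i$ vanishes at all but $k$ of its nodes. Hence
$$H(\sigma_{i+1})\le H(\sigma_i)\prod_{j\le k}\psi_i(\nu_j^{i+1})^2 .$$
Since $\psi_i$ is positive and decreasing to the left of its zeros,
$$H(\sigma_i)\le H(\sigma)\prod_{j\le k}\Psi_i(\nu_j^\infty)^2 .\tag{4}$$
On $[\lambda_1,\nu_k^\infty]$ the function $\log\Psi_i$ is concave, with derivative at most $-ip/(\max S-\lambda_1)$.

If $S$ is finite, then $H(\sigma_i)\ge c\prod_{j\le k}\Psi_i(\lambda_j)^2$ with $c>0$. So (4) gives $\sum_j(\nu_j^\infty-\lambda_j)=O(1/i)$, and the sum is zero.

In the second case suppose that $\nu_k^\infty>\lambda_1$. Choose $y>\lambda_1$ with $ky<\sum_j\nu_j^\infty$. The restriction of $\sigma$ to $[\lambda_1,y]$ has infinite support, so $H(\sigma_i)\ge c\,\Psi_i(y)^{2k}$. But by concavity,
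$$\sum_j\log\frac{\Psi_i(\nu_j^\infty)}{\Psi_i(y)}\le(\log\Psi_i)'(y)\sum_j(\nu_j^\infty-y)\longrightarrow-\infty .$$
This contradicts (4). ∎

**3. A decreasing quantity.** Define
$$\langle f,h\rangle=\int\frac{fh}{\lambda-t}\,d\sigma,\qquad \rho_i=\ell_i\Psi_i,\qquad E_i=\|\rho_i\|^2=\langle\rho_i,\rho_i\rangle,\qquad v_i=\frac{E_{i+1}}{E_i}.$$
A polynomial which vanishes at $t$ is divisible by $\lambda-t$. Therefore (3) gives
$$\langle\rho_i,q\Psi_i\rangle=q(t)E_i\quad(\deg q\le k),\qquad
\langle\rho_{i+1},q\Psi_i\rangle=q(t)E_{i+1}\quad(\deg q\le s).\tag{5}$$
Thus $E_i$ and $E_{i+1}$ are the minima of $\|q\Psi_i\|^2$ subject to $q(t)=1$, for degrees at most $k$ and $s$ respectively. In particular $0<v_i\le1$. Put
$$P_i=\prod_{j\le k}(\nu_j^i-t),\qquad D_i=\frac{P_{i+1}}{P_i}\le 1 .$$
In the proofs of this section we translate so that $t=0$.

**LEMMA 2.** *We have*
$$\|\ell_i\Psi_{i+1}-\rho_{i+1}\|^2\le(1-D_i)(E_i-E_{i+1}).$$

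*Proof.* Let $\theta_j,g_j$ be the Gauss rule of $\sigma_i$, and put $e_j=g_j\ell_i(\theta_j)^2/\theta_j$. By (5), $E_i-E_{i+1}=\|\rho_i-\rho_{i+1}\|^2$. This norm and the one in the lemma are integrals against $\sigma_i$ of polynomials of degree at most $2s-1$. Hence
$$E_i-E_{i+1}=\sum_{j\le s}e_j,\qquad 
\|\ell_i\Psi_{i+1}-\rho_{i+1}\|^2=\sum_{j\le k}e_j\psi_i(\theta_j)^2 .$$
Let $z$ be the unit vector of $\mathbb R^s$ proportional to $\big(\sqrt{g_j/\theta_j}\,\ell_i(\theta_j)\big)_j$, so that $z_j^2=e_j/\sum_l e_l$. For $j\le k$ we have $0<\psi_i(\theta_j)\le1-\theta_j/\theta_{k+1}<1$. It is therefore enough to prove that
$$D_i\le 1-\sum_{j\le k}z_j^2\Big(1-\frac{\theta_j}{\theta_{k+1}}\Big).\tag{6}$$

Let $Y$ be the $k$-dimensional space of vectors $\big(\sqrt{g_j\theta_j}\,q(\theta_j)\big)_j$ with $\deg q<k$. By (3), $Y$ is orthogonal to $z$. On $Y$ the Rayleigh quotient of $\operatorname{diag}(1/\theta_j)$ equals $\int q^2d\sigma_i\big/\int\lambda q^2d\sigma_i$. So the compression of this matrix to $Y$ has the eigenvalues $1/\nu^i_1,\dots,1/\nu^i_k$.

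Now consider the larger matrix
$$G=\operatorname{diag}\big(1/\min(\theta_j,\theta_{k+1})\big)$$
and its compression to $z^\perp$. By the minimax principle, the $k$ largest eigenvalues of the compression have product at least $1/P_i$. Each of the other $p-1$ is at least $1/\theta_{k+1}$. By Cramer's rule the determinant of the compression is $\det G\cdot(z,G^{-1}z)$. Thus
$$\frac1{P_i\,\theta_{k+1}^{\,p-1}}\le\frac1{P_{i+1}\,\theta_{k+1}^{\,p}}\sum_{j\le s}z_j^2\min(\theta_j,\theta_{k+1}),$$
which is (6). ∎

**THEOREM 1.** *For every $t<\lambda_1$, the sequence*
$$L_i=P_{i+1}(1-v_i)$$
*is non-increasing. More precisely, for $i\ge1$,*
$$\|\ell_i\Psi_{i+1}-v_{i-1}\rho_{i-1}\|^2\le \frac{E_i}{P_i}\,(L_{i-1}-L_i).\tag{7}$$

*Proof.* Write $f=\ell_i\Psi_{i+1}$. We apply the second relation of (5) twice. At index $i-1$, with $q=\psi_i\ell_{i-1}$, it gives
$$\langle f,\rho_{i-1}\rangle=\langle\rho_i,\psi_i\ell_{i-1}\Psi_{i-1}\rangle=E_i .$$
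At index $i$, with $q=\ell_i\psi_i$, it gives $\|f\|^2=E_{i+1}+\|f-\rho_{i+1}\|^2$. By Lemma 2,
$$\begin{aligned}\|f-v_{i-1}\rho_{i-1}\|^2&=\|f\|^2-v_{i-1}E_i\\
&\le E_i\big[v_i+(1-D_i)(1-v_i)-v_{i-1}\big]\\
&=E_i\big[(1-v_{i-1})-D_i(1-v_i)\big].\end{aligned}$$
This is (7). ∎

Since $P_i$ decreases to a positive limit, $v_i$ has a limit $v$, and $E_i^{1/i}\to v$. The next lemma shows that when the $v_i$ are near $1$, the shifts must stay away from the bottom of the spectrum.

**LEMMA 3.** *For all $i$,*
$$v_i\le\psi_i(\lambda_1),\qquad (\lambda_1-t)E_i\le\Psi_i(\lambda_1)^2 .$$

*Proof.* By the Gauss rule, the total mass of $\sigma_{i+1}$ is $\sum_{j\le k}g_j\psi_i(\theta_j)^2$. This is at most $\psi_i(\lambda_1)^2$ times the mass of $\sigma_i$. Since $E_i\le\|\Psi_i\|^2$, the second inequality follows.

For the first, take the Gauss rule of $\sigma_i/\lambda$ with $s+1$ nodes $z_0<\dots<z_s$ and weights $u_l$. (If the support has just $s+1$ points, take the measure itself.) Let $\Lambda_l$ be the Lagrange polynomials on all the nodes, and $\widetilde\Lambda_l$ those on $z_0,\dots,z_k$. Taking $q=\Lambda_l$ in (5), we obtain
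$$u_l\,\ell_{i+1}(z_l)\,\psi_i(z_l)=E_{i+1}\Lambda_l(0).$$
The right side has the sign $(-1)^l$, so $z_0<\theta_1<z_1<\dots<\theta_s<z_s$. Consequently, for $l\le k$,
$$\widetilde\Lambda_l(0)\,\ell_{i+1}(z_l)>0,\qquad 0<\psi_i(z_l)\le\psi_i(\lambda_1).$$
Also $|\widetilde\Lambda_l(0)|\le|\Lambda_l(0)|$, because the additional factors $z_m/(z_m-z_l)$, $m>k$, exceed $1$. Now $1=\sum_{l\le k}\widetilde\Lambda_l(0)\ell_i(z_l)$, and Cauchy's inequality gives
$$1\le E_i\sum_{l\le k}\frac{\widetilde\Lambda_l(0)^2}{u_l}
\le\frac{\psi_i(\lambda_1)}{v_i}\sum_{l\le k}\widetilde\Lambda_l(0)\,\ell_{i+1}(z_l)=\frac{\psi_i(\lambda_1)}{v_i}.\qquad∎$$

**4. Alternation of the shifts.** Put $d_i=\sum_j(\nu_j^i-\nu_j^{i+1})$; the series $\sum d_i$ converges. Let $\|\cdot\|_0$ be a fixed norm on polynomials of degree at most $3s$. Implied constants in this section do not depend on $i$.

The zeros of $\ell_i$ and $\psi_i$ lie in $[\lambda_1,\max S]$. Hence these polynomials are bounded, their leading coefficients are bounded away from zero, and both $\|\ell_i-\ell_{i+1}\|_0$ and $1-D_i$ are $O(d_i)$.

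**LEMMA 4.** *If $\deg q<p$, then*
$$\int\psi_i\,q\,\rho_i^2\,d\sigma=O(d_iE_i\|q\|_0).$$

*Proof.* By the first relation of (3), the integral equals $\int f\ell_i\,d\sigma_i$, where $f=\psi_iq(\ell_i-\ell_{i+1})$. Divide: $f=f_1\ell_i+f_2$ with $\deg f_2<k$. By the second relation of (3), the integral equals $\int f_1\rho_i^2\,d\sigma$. Finally $\|f_1\|_0=O(d_i\|q\|_0)$. ∎

**LEMMA 5.** *If $v>0$, then $\sum_i\|\psi_{i+1}-\psi_{i-1}\|_0<\infty$. In particular $\psi_i\psi_{i+1}$ converges to a polynomial $Q$ of degree $2p$, with $Q(t)=1$.*

*Proof.* Since $v>0$, consecutive $E_i$ are comparable. The numbers
$$\kappa_i=d_{i-1}+d_i+d_{i+1}+L_{i-1}-L_i$$
are non-negative and have a finite sum. Put $\Delta=\rho_{i+1}-v_{i-1}\rho_{i-1}$. By Lemma 2 and (7), $\|\Delta\|^2=O(\kappa_iE_i)$.

Let $\deg q<p$. Multiply the identity
$$\rho_{i+1}^2=\Delta^2+2v_{i-1}\rho_{i-1}\rho_{i+1}-v_{i-1}^2\rho_{i-1}^2$$
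by $\psi_{i-1}q$ and integrate against $\sigma$. The middle term is a multiple of $\int\ell_{i+1}\psi_i\,(q\ell_{i-1})\,d\sigma_i$, which vanishes by (3). The last term is estimated by Lemma 4. Using Lemma 4 also at index $i+1$, we find that $f=\psi_{i+1}-\psi_{i-1}$ satisfies
$$\int f\,q\,\rho_{i+1}^2\,d\sigma=O(\kappa_iE_i\|q\|_0).$$
As $f(t)=0$, we may take $q=f/(\lambda-t)$. Thus
$$\|f\rho_{i+1}\|^2=O(\kappa_iE_i\|f\|_0).\tag{8}$$

Let $\varphi_0,\dots,\varphi_p$ be the orthonormal polynomials of the measure $\rho_{i+1}^2\sigma/(\lambda-t)$, whose support has more than $s$ points. The minimum property of $E_{i+2}$ gives $\varphi_m(t)^2E_{i+2}\le1$. The zeros of $\varphi_m$ lie in $[\lambda_1,\max S]$, so $\|\varphi_m\|_0=O(|\varphi_m(t)|)$. Expanding $f$ in this basis, we obtain
$$E_{i+2}\|f\|_0^2=O(\|f\rho_{i+1}\|^2).$$
With (8) this gives $\|f\|_0=O(\kappa_i)$. ∎

**LEMMA 6.** *Suppose $v>0$. Let $y\in S$ be different from $\nu_1^\infty,\dots,\nu_k^\infty$, and suppose that $y$ is either not isolated in $S$ or never a shift. Then $|Q(y)|\le v$.*

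*Proof.* Suppose $|Q(y)|>v'>v$. There are a neighborhood $U$ of $y$ and an index $h$ such that on $U$, for $i\ge h$, we have $|\psi_i\psi_{i+1}|\ge v'$ and $|\ell_i|$ bounded away from zero. Hence, with $c>0$,
$$E_{h+2m}\ge c\,(v')^{2m}\int_U\Psi_h^2\,d\sigma\qquad(m=0,1,\dots).$$
The integral is positive by the hypothesis on $y$. This contradicts $E_i^{1/i}\to v$. ∎

**5. The rate for a fixed matrix.** In this section $S$ is finite. Let $S'$ consist of those of $\lambda_{k+1},\dots,\lambda_r$ which never occur as shifts. Fix $j\le k$, and put
$$M_m=\min\Big\{\max_{S'}|q|\ :\ \deg q\le m,\ q(\lambda_j)=1\Big\}.$$

**THEOREM 2.** *If $r>s$, the limit*
$$R_j=\lim_{i\to\infty}(\nu_j^i-\lambda_j)^{1/i}$$
*exists, is positive, and satisfies $M_{2p}\le R_j\le M_p^2$. For almost every $x$, the set $S'$ consists of all the distinct eigenvalues of $A$ except the lowest $k$.*

*Proof.* We write $\asymp$ when a ratio stays between positive constants for large $i$. Let
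$$Z_i=\sum_{l>k}w_l\Psi_i(\lambda_l)^2,\qquad f_j=\prod_{l\le k,\ l\ne j}(\lambda-\lambda_l).$$
By (3), $\int\ell_if_j\,d\sigma_i=0$. Among the lowest $k$ eigenvalues only $\lambda_j$ contributes to this integral. By Lemma 1, $|\ell_i(\lambda_j)|\asymp\nu_j^i-\lambda_j$, while on $\lambda_{k+1},\dots,\lambda_r$ the product $\ell_if_j$ eventually has one sign and is of order one. Hence $(\nu_j^i-\lambda_j)\Psi_i(\lambda_j)^2\asymp Z_i$.

This holds for each $j\le k$. It follows that $\lambda_1,\dots,\lambda_k$ contribute only $o(Z_i)$ to $E_i$. Therefore
$$E_i\asymp Z_i,\qquad \nu_j^i-\lambda_j\asymp\frac{E_i}{\Psi_i(\lambda_j)^2}.\tag{9}$$

We next show that $v>0$. The shifts exceed $\lambda_{k+1}$, so $\Psi_i(\lambda_l)\ge c^i$ for $l\le k$, with $c>0$. By (9),
$$1-D_i\le C\,c^{-2i}E_i=\eta_iv_{i-1},\qquad \eta_i=C\,c^{-2i}E_{i-1}.$$
Theorem 1 gives $v_{i-1}\le v_i+(1-D_i)$, so $v_i\ge(1-\eta_i)v_{i-1}$. If $v$ were zero, $E_i$ would decrease faster than any geometric sequence, and $\sum\eta_i$ would converge. The last inequality would then keep $v_i$ away from zero, a contradiction.

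By Lemma 5 and (9), the limit $R_j$ exists and equals $v/Q(\lambda_j)>0$. By Lemma 6, the polynomial $Q/Q(\lambda_j)$ is bounded by $R_j$ on $S'$. Hence $M_{2p}\le R_j$.

For the upper bound, define
$$F_i(f)=\sum_{l>k}\frac{w_l\,\rho_i(\lambda_l)^2f(\lambda_l)}{\lambda_l-\lambda_j},$$
so that $F_i(1)\asymp E_i$. Let $h$ be a polynomial attaining $M_p$, and let $f=\psi_i/\psi_i(\lambda_j)$. Apply Lemma 4 with $q=(f-h)/(\lambda-\lambda_j)$, and discard the contribution of the lowest $k$ eigenvalues. We find that $F_i(f(f-h))=o(E_i)$. Since $f^2\le h^2+2f(f-h)$, and $\rho_i$ eventually vanishes at those of $\lambda_{k+1},\dots,\lambda_r$ not in $S'$,
$$F_i(f^2)\le(M_p^2+o(1))\,F_i(1).$$
Also $\ell_{i+1}/\ell_i\to1$ at $\lambda_{k+1},\dots,\lambda_r$. Thus
$$\frac{F_{i+1}(1)}{\Psi_{i+1}(\lambda_j)^2}\le(M_p^2+o(1))\frac{F_i(1)}{\Psi_i(\lambda_j)^2},$$
and (9) gives $R_j\le M_p^2$.

It remains to prove the last assertion. Almost every $x$ has a positive mass at each eigenvalue. For fixed $i$ and $l$, the number $\Psi_i(\lambda_l)$ is a real analytic function of the positive masses. It is continuous also at mass vectors with some zero entries, provided that more than $s$ entries are positive. Choose a mass vector with exactly $s+1$ positive entries, including $w_l$. No point of its support can be lost in the iteration, so $\Psi_i(\lambda_l)\ne0$ there. Hence the analytic function is not identically zero, and it vanishes only for a null set of vectors $x$. ∎

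One consequence concerns the choice of $p$. Keep $k$ fixed, and suppose $r>k+2p$. For almost every $x$ the theorem gives $R_j(2p)\le M_{2p}^2\le R_j(p)^2$. *Doubling $p$ therefore never worsens the asymptotic rate per matrix product.*

Neither bound in Theorem 2 can be improved. Let $T_m$ be the Chebyshev polynomial of degree $m$. Take for $\lambda_{k+1},\dots,\lambda_r$ the $2p+1$ extreme points of $T_{2p}$ on $[-1,1]$, and let $\lambda_k<-1$. These points include the extreme points $\zeta_0,\dots,\zeta_p$ of $T_p$. For almost every $x$ we then have
$$M_{2p}=\frac1{T_{2p}(\lambda_j)}=\frac1{2T_p(\lambda_j)^2-1},\qquad M_p^2=\frac1{T_p(\lambda_j)^2}.$$

**THEOREM 3.** *For a matrix with this spectrum, every open subinterval of $[M_{2p},M_p^2]$ contains $R_j$ for a non-empty open set of initial vectors.*

*Proof.* Scale the masses so that those at the $\zeta_l$, which we call $u=(u_l)$, have sum one. Let $\eta$ be the vector formed by the masses at the other $p$ points of $[-1,1]$ and the reciprocals $\eta_1,\dots,\eta_k$ of the masses at $\lambda_1,\dots,\lambda_k$.

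A cycle depends smoothly on $(u,\eta)$ up to $\eta=0$. To see this, put $\pi=\prod_{m\le k}(\lambda-\lambda_m)$, and write the $s$th orthogonal polynomial as $\pi\varphi+\sum_{m\le k}\eta_mc_mf_m$, with $\varphi$ monic of degree $p$. Orthogonality to $f_1,\dots,f_k$ and $\pi,\lambda\pi,\dots,\lambda^{p-1}\pi$ is a linear system for $\varphi$ and the $c_m$. At $\eta=0$ it is block triangular and non-singular. There $\varphi$, which is proportional to the shift polynomial, is the $p$th orthogonal polynomial for the masses $\mu_l=u_l\pi(\zeta_l)^2$.

Put $\Omega=\prod_l(\lambda-\zeta_l)$. At $\eta=0$ the values $\varphi(\zeta_l)$ are proportional to $1/(\mu_l\Omega'(\zeta_l))$. A cycle therefore replaces $\mu_l$ by a constant multiple of $1/(\mu_l\Omega'(\zeta_l)^2)$, and two cycles leave $u$ fixed.

Let $0<y<1/\sqrt2$, and choose $\mu_l$ proportional to $1/\big(\Omega'(\zeta_l)(T_p(\zeta_l)-y)\big)$; these numbers have one sign. The two shift polynomials are then proportional to $T_p-y$ and $T_p+y$. In two cycles each coordinate of $\eta$ is multiplied by a smooth factor, whose value at this point is
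$$\Big(\frac{y^2}{1-y^2}\Big)^2\qquad\text{or}\qquad\Big(\frac{1-y^2}{T_p(\lambda_m)^2-y^2}\Big)^2,$$
the latter for $\eta_m$. These values are less than $1$. Nearby, then, $\eta$ contracts geometrically while $u$ moves by $O(|\eta|)$. So an orbit which starts sufficiently close stays in any prescribed neighborhood.

By (9), $\nu_j^i-\lambda_j\asymp\eta_j$ along even $i$. Hence $R_j$ is as near as we please to $(1-y^2)/(T_p(\lambda_j)^2-y^2)$. As $y$ varies, this number fills $(M_{2p},M_p^2)$. ∎

**6. The main theorem.** Theorem 2 leaves open the possibility that a large matrix is solved to full accuracy before the asymptotic rate sets in. To exclude this we need an error bound valid in every cycle. For finite $S$ and $j\le k$, put
$$\omega(\lambda)=\prod_{l\le k+1}(\lambda-\lambda_l),\qquad
\Gamma_j=\sum_{l=j}^{k+1}\frac{w_j\,\omega'(\lambda_j)^2}{w_l\,\omega'(\lambda_l)^2}.$$
This number depends only on ratios of the lowest $k+1$ masses and ratios of the gaps between the corresponding eigenvalues. For $k=1$ it is $1+w_1/w_2$.

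**LEMMA 7.** *For all $i$,*
$$\nu_j^i-\lambda_j\ge\frac{\lambda_{j+1}-\lambda_j}{\Gamma_j}\cdot\frac{\Psi_i(\lambda_{k+1})^2}{\Psi_i(\lambda_j)^2}.$$

*Proof.* The span of the $j$ lowest Ritz vectors in $\mathcal K_k(x^i)$ contains a non-null vector $q(A)x^i$, $\deg q<k$, with $q(\lambda_l)=0$ for $l<j$. Its Rayleigh quotient is at most $\nu_j^i$. Put $b_l=w_l\Psi_i(\lambda_l)^2q(\lambda_l)^2$ and $B=\sum_{l>j}b_l$. Then
$$\nu_j^i-\lambda_j\ge(\lambda_{j+1}-\lambda_j)\frac{B}{b_j+B}.$$
Since $\deg q<k$, the divided difference $\sum_{l\le k+1}q(\lambda_l)/\omega'(\lambda_l)$ vanishes. Solve for the term $l=j$ and apply Cauchy's inequality. As $\Psi_i$ is positive and non-increasing up to $\lambda_{k+1}$, we obtain
$$b_j\le B\,(\Gamma_j-1)\,\frac{\Psi_i(\lambda_j)^2}{\Psi_i(\lambda_{k+1})^2}.$$
The lemma follows. ∎

Now let $\sigma_*$ be a probability measure which is not singular with respect to Lebesgue measure, and whose support $\Sigma$ is compact and has no isolated points. Put $a=\min\Sigma$ and
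$$\gamma=\max\{|q'(a)|\ :\ \deg q\le2p,\ |q|\le1\text{ on }\Sigma\}.$$
If $\Sigma$ is an interval of length $W$, Markov's inequality gives $\gamma=8p^2/W$.

**THEOREM 4.** *Fix $k$ and $s$, and let $\sigma_*$ be as above. Let $A_n$ be symmetric matrices of bounded norm, and $x_n$ unit vectors whose spectral measures converge weakly to $\sigma_*$. Suppose that the least eigenvalue represented in $x_n$ tends to $a$. Then for each $\delta>0$ there is an $n_0$ such that, for $n\ge n_0$, the iteration for $(A_n,x_n)$ satisfies*
$$\nu_j^i-\lambda_j\ \ge\ \frac{\lambda_{j+1}-\lambda_j}{2\Gamma_j}\,
\exp\{-(\gamma+\delta)(\lambda_{k+1}-\lambda_j)\,i\}\tag{10}$$
*for all $i\ge0$ and all $j\le k$.*

*Proof.* We first run the iteration on $\sigma_*$ itself, with $t=a-c$ and $c>0$.

There is a set $F\subset\Sigma$ of positive length on which $\sigma_*$ dominates a positive multiple of Lebesgue measure. The mean of $\log|\lambda-\theta|$ over $\lambda\in F$ is bounded below, uniformly in $\theta$. The polynomial $\rho_i$ is a product of $k+ip$ factors $(\theta-\lambda)/(\theta-t)$ with $a\le\theta\le\max\Sigma$. By Jensen's inequality, $E_i\ge e^{-C(i+1)}$ for some $C$. Hence $v>0$.

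By Lemmas 1 and 6, $|Q|\le v$ on $\Sigma\setminus\{a\}$, and so on $\Sigma$ by continuity. The polynomials of degree at most $2p$ which are bounded by $1$ on $\Sigma$ form a compact set. Therefore
$$1=Q(a-c)\le v\,(1+\gamma c+O(c^2)),$$
with an implied constant depending only on $\Sigma$ and $p$. Put $\gamma'=\gamma+\delta/2$. Fix $c$ so small that
$$1-v<\gamma'c<\tfrac12,\qquad \frac{-\log(1-\gamma'c)}{c\,(1-2\gamma'c)}<\gamma+\delta .\tag{11}$$
By Lemma 1, $L_i\to c^k(1-v)$. So we can fix an index $h$ with $L_h<\gamma'c^{k+1}$.

We turn to the pair $(A_n,x_n)$, keeping the same $t$. Put $c_n=\lambda_1-t$, so that $c_n\to c$. Since $a$ is not isolated in $\Sigma$, we have $r>s$ for large $n$, and $\lambda_{k+1}\to a$. The nodes of any fixed cycle are continuous functions of finitely many moments. Hence the shifts and Ritz values of cycles $0,\dots,h$, and the numbers $E_0,\dots,E_{h+1}$, converge to those of $\sigma_*$. In particular $L_h<\gamma'c_n^{k+1}$ for large $n$.

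Theorem 1 carries this inequality to every later cycle. Since $P_{i+1}\ge c_n^k$, we obtain
$$v_i>1-\gamma'c_n\qquad\text{for all }i\ge h .\tag{12}$$

We draw two conclusions from (12) and Lemma 3. First, if $\theta$ is a shift of a cycle $i\ge h$, then
$$1-\frac{c_n}{\theta-t}\ge\psi_i(\lambda_1)\ge v_i>1-\gamma'c_n ,$$
so $\theta-t>1/\gamma'$. For large $n$ we have $\lambda_{k+1}-t<2c$, and therefore
$$\theta-\lambda_{k+1}\ge(1-2\gamma'c)(\theta-t).\tag{13}$$
Second, summing over the zeros of $\Psi_i$,
$$2c_n\sum_\theta\frac1{\theta-t}\le-2\log\Psi_i(\lambda_1)\le-\log(c_nE_i)\le C_1-i\log(1-\gamma'c_n),\tag{14}$$
where $C_1$ is independent of $i$ and $n$.

The shifts of the first $h$ cycles tend to limits greater than $a$, so they stay a fixed distance from $\lambda_{k+1}$. Combining this with (11), (13) and (14), we have for large $n$
$$2\sum_\theta\frac1{\theta-\lambda_{k+1}}\le C_2+(\gamma+\delta)\,i\qquad(i\ge0),$$
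where $C_2$ is independent of $i$ and $n$. Consequently
$$\log\frac{\Psi_i(\lambda_j)^2}{\Psi_i(\lambda_{k+1})^2}
=2\sum_\theta\log\Big(1+\frac{\lambda_{k+1}-\lambda_j}{\theta-\lambda_{k+1}}\Big)
\le(\lambda_{k+1}-\lambda_j)\big(C_2+(\gamma+\delta)i\big).$$
For large $n$, $C_2(\lambda_{k+1}-\lambda_j)<\log2$. Lemma 7 now gives (10). ∎

We deduce the statement made in §1. Let $N(\varepsilon)$ be $p$ times the first index $i$ for which $\nu_j^i-\lambda_j\le\varepsilon$. Apart from the products which set up the first subspace, this is the number of matrix products used.

**COROLLARY.** *Fix $j\le k<s$ and $0<\delta<4$. Let $A_n$ be symmetric of order $n$. Suppose that the eigenvalue distributions converge weakly to a non-singular measure with support $[a,a+W]$, and that the extreme eigenvalues tend to $a$ and $a+W$. Let $x_n$ be uniformly distributed on the unit sphere, and put $g=\lambda_{k+1}-\lambda_j$. Then, with probability tending to one,*
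$$N(\varepsilon)\ge\frac{W}{(8+\delta)\,p\,g}\,\log\frac{\lambda_{j+1}-\lambda_j}{2\Gamma_j\,\varepsilon}\qquad\textit{for every }\varepsilon>0,$$
*and*
$$\lim_{\varepsilon\to0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\le\frac{W}{(4-\delta)\,p\,g}.$$

*Proof.* The moment $(x_n,A_n^mx_n)$ has mean $n^{-1}\operatorname{tr}A_n^m$ and variance $O(1/n)$. So every subsequence has a further subsequence along which the spectral measures converge almost surely to the limiting distribution. Along it Theorem 4 applies with $\gamma=8p^2/W$. This proves the first assertion.

For the second, Theorem 2 and a Chebyshev polynomial on $[\lambda_{k+1},\lambda_r]$ give
$$-\log R_j\ge2\log T_p\Big(1+\frac{2g}{\lambda_r-\lambda_{k+1}}\Big)=(4+o(1))\frac{p^2g}{W},$$
and $N(\varepsilon)/\log(1/\varepsilon)$ tends to $p/(-\log R_j)$. ∎

As an example take the second-difference matrix of order $n$, with diagonal entries $2$ and adjacent entries $-1$. The limiting distribution is the arcsine law on $[0,4]$, the low eigenvalues satisfy $\lambda_l\sim(l\pi/n)^2$, and $\Gamma_1$ is bounded in probability. To bring the error in $\lambda_1$ below $\varepsilon(\lambda_2-\lambda_1)$ from a random start, the method therefore needs, with probability tending to one, at least
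$$(1-o(1))\,\frac{n^2}{2\pi^2\,p\,k(k+2)}\,\log\frac1{2\Gamma_1\varepsilon}$$
products. The unrestarted Lanczos process finds $\lambda_1$ exactly with at most $n$.
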